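\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Const}{\mathit{Const}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}
\title{\bf A short proof of asymptotic normality for conditional density estimators with right-censored and dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Abstract}\quad Xiong and Ou (2019) showed that the local constant and local linear estimators of a conditional density are asymptotically normal when the data are right-censored and $\alpha$-mixing. We give one short argument for both theorems. A single covariance estimate shows that the characteristic function of a kernel sum is asymptotically the same as for independent data, so no blocks are formed and the variance of the sum is never computed. The Kaplan--Meier weights are removed by an elementary $n^{-2/5}$ bound. The only result on mixing that is quoted is the covariance inequality for bounded variables. The assumption that tied the bandwidths to the mixing rate is not needed.

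\smallskip\noindent
\textbf{Keywords}\quad conditional density; right censoring; $\alpha$-mixing; local linear estimator; characteristic function

\smallskip\noindent
\textbf{Mathematics Subject Classification}\quad 62G07; 62N02; 60F05.

\section{Introduction}
The conditional density describes the whole effect of a covariate on a lifetime, and conditional modes and hazard rates are computed from it. In practice lifetimes are often censored and dependent. Local linear estimators for censored responses were studied by Spierdijk (2008) under $\rho$-mixing and by Kim et al.\ (2010) under independence. Liang and Peng (2010) treated a kernel estimator under $\alpha$-mixing, and Liang and Baek (2016) treated left truncation.

Xiong and Ou (2019, Theorems 3.1 and 3.2) obtained the limit laws of the local constant and local linear estimators with Kaplan--Meier weights under $\alpha$-mixing. Theirs is the only proof of these theorems known to us. It uses big and small blocks, as in Robinson (1983) and Masry and Fan (1997). This involves choosing the block lengths, discarding the small blocks, and checking the variance, the asymptotic independence and the Lindeberg condition for the big ones. A further variance calculation deals with a random bias term. Two results are imported: a root-$n$ rate for the Kaplan--Meier estimator from Liang and Peng (2010), and the convergence of the design matrix from Liang and Baek (2016).

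For uncensored kernel estimators, blocks can be avoided by the Lindeberg method of Rio (1997); see Coulon-Prieur and Doukhan (2000), Bardet et al.\ (2008) and Neumann (2013). In particular, El Machkouri (2011) proved in this way that the ordinary density estimator is asymptotically normal under strong mixing and the minimal bandwidth condition. That proof introduces Gaussian replacements, estimates the first- and second-order Taylor terms separately, and chooses cut-off lags. The work closest to our argument is Lemma 3 of Bardet et al.\ (2008), which telescopes a characteristic function, as Newman (1980) did for associated variables.

Three observations shorten the proof. First, we telescope the characteristic function \emph{before centering} the summands $\xi_j$. Then $e^{\ii\theta\xi_j}-1$ vanishes unless observation $j$ lies in the kernel window, and one covariance estimate, valid at every lag, removes the dependence before any Taylor expansion is made. Second, the design matrix is smoothed in one variable only and so fluctuates less than the numerator, a fact familiar from complete data. Replacing it by its mean makes the bias deterministic and lets us treat both estimators together. Third, the remainders in the theorems absorb every error of order $o_p(n^{-1/3})$, whatever the bandwidths. A rough bound for the Kaplan--Meier estimator is therefore enough, and we prove one directly.

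Section 2 fixes the model and the estimators, and Section 3 states the theorems. Section 4 derives them from two lemmas, which are proved in Section 5. For simulations we refer to Xiong and Ou (2019).

\section{Nonparametric estimators with dependent right-censored data}
\subsection{Dependence structure}
Let $\{(X_i,Y_i,C_i),\,i\ge1\}$ be a stationary sequence whose terms are distributed as $(X,Y,C)$. The real covariate $X$ has density $f_X$, and the lifetime $Y$ has conditional density $f(\cdot|x)$ given $X=x$. The censoring time $C$ is independent of $(X,Y)$. The distribution functions $F$ of $Y$ and $G$ of $C$ are continuous, and $H=1-G$. One observes $Z_i=(X_i,T_i,\delta_i)$, where $T_i=\min(Y_i,C_i)$ and $\delta_i=\ind_{\{Y_i\le C_i\}}$. Thus $T_i$ has the continuous distribution function $Q=1-(1-F)H$. Put $\tau_Q=\sup\{u:Q(u)<1\}$.

Write $\mathcal F_j^k=\sigma(Z_i:j\le i\le k)$. Set $\alpha(0)=1$ and
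\[
\alpha(k)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ j\ge1,\ A\in\mathcal F_1^j,\ B\in\mathcal F_{j+k}^\infty\big\},\qquad k\ge1.
\]
For complex random variables let $\Cov(A,B)=E(AB)-EA\,EB$. If $A$ is $\mathcal F_1^j$-measurable, $B$ is $\mathcal F_{j+k}^\infty$-measurable, and both are bounded, then
\begin{equation}\label{cov}
|\Cov(A,B)|\le16\,\|A\|_\infty\|B\|_\infty\,\alpha(k).
\end{equation}
For real variables this holds with the constant $4$ (Ibragimov 1962; Hall and Heyde 1980, Theorem A.5). The complex case follows by taking real and imaginary parts, and the case $k=0$ is trivial.

\subsection{Estimators}
Order the observed times as $T_{(1)}\le\dots\le T_{(n)}$, breaking ties in any way, and let $\delta_{(i)}$ be the indicator attached to $T_{(i)}$. The Kaplan--Meier estimator of $H$ is
\[
\hat H(u)=\prod_{i:\,T_{(i)}\le u}\Big(\frac{n-i}{n-i+1}\Big)^{1-\delta_{(i)}}\quad\text{for }u<T_{(n)},\qquad \hat H(u)=0\quad\text{for }u\ge T_{(n)}.
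\]
Fix a point $(x,y)$, kernels $K$ and $\Lambda$, and positive bandwidths $h=h_n\to0$ and $b=b_n\to0$. Put $U_i=(X_i-x)/h$. The estimators come from fitting a constant or a line to the responses $\delta_i\Lambda((T_i-y)/b)/(b\hat H(T_i))$ by least squares with weights $K(U_i)$. Accordingly, let $z(u)=1$ or $z(u)=(1,u)^\tau$, where $\tau$ denotes transposition, and set
\[
\bS_n=\frac1{nh}\sum_{i=1}^n z(U_i)z(U_i)^\tau K(U_i),\qquad
\hat\bt_n=\frac1{nhb}\sum_{i=1}^n z(U_i)K(U_i)\Lambda\Big(\frac{T_i-y}{b}\Big)\frac{\delta_i}{\hat H(T_i)}.
\]
The local constant and local linear estimators are then given by
\begin{equation}\label{est}
\bS_n^{-1}\hat\bt_n=
\begin{cases}
\hat f_{NW}(y|x)&\text{if }z(u)=1,\\[2pt]
\big(\hat f_{LL}(y|x),\ h\hat f^{(1,0)}_{LL}(y|x)\big)^\tau&\text{if }z(u)=(1,u)^\tau.
\end{cases}
\end{equation}
Here $f^{(i,j)}(y|x)=\partial^{i+j}f(y|x)/\partial x^i\partial y^j$, and $\hat f_{LL}^{(1,0)}$ estimates $f^{(1,0)}$. We read $0/0$ as $0$. The proof shows that \eqref{est} is then well defined with probability tending to one.

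\section{Assumptions and the main results}
Below, $N(x)$ and $N(y)$ are neighborhoods of $x$ and $y$. The symbol $\Const$ stands for finite constants that depend neither on $n$ nor on the indices of the observations.
\begin{itemize}
\item[(A1)] $K$ and $\Lambda$ are symmetric, square-integrable probability densities vanishing outside $[-1,1]$.
\item[(A2)] $f(\cdot|\cdot)$ is twice continuously differentiable near $(x,y)$, and $f(y|x)>0$.
\item[(A3)] $f_X$ has a bounded second derivative on $N(x)$, and $f_X(x)>0$.
\item[(A4)] For all $k\ge1$, the vector $(X_1,X_{1+k})$ has a density at most $\Const$ on $N(x)^2$, and the vector $(X_1,X_{1+k},Y_1,Y_{1+k})$ has a density at most $\Const$ on $N(x)^2\times N(y)^2$.
\item[(A5)] $nhb\to\infty$.
\end{itemize}

Write $\triangle_{ij}=\int u^iK^j(u)\,du$, $\nabla_{ij}=\int v^i\Lambda^j(v)\,dv$, and
\[
\sigma^2(y|x)=\frac{f(y|x)\nabla_{02}}{H(y)f_X(x)},\quad
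\bS=\begin{pmatrix}1&0\\0&\triangle_{21}\end{pmatrix},\quad
\bV=\begin{pmatrix}\triangle_{02}&\triangle_{12}\\ \triangle_{12}&\triangle_{22}\end{pmatrix},\quad
\mathbf U=\begin{pmatrix}\triangle_{21}\\ \triangle_{31}\end{pmatrix}.
\]

\begin{remark}
These assumptions are contained in those of Xiong and Ou (2019). Square integrability is implicit there, since $\triangle_{02}\nabla_{02}$ is a factor of the limiting variance. We have omitted their bounds on three-dimensional densities. We have also omitted the second half of their (A5), which asks for integers $q_n=o(\sqrt{nhb})$ with $\sqrt{n/(hb)}\,\alpha(q_n)\to0$. The kernels need not be bounded.
\end{remark}

\begin{theorem}\label{NW}
Assume (A1)--(A5), $y<\tau_Q$, and $\alpha(k)=O(k^{-\lambda})$ with $\lambda>3$. The local constant estimator satisfies
\begin{multline*}
\sqrt{nhb}\,\Big\{\hat f_{NW}(y|x)-f(y|x)-\frac{h^2}{2}\triangle_{21}\Big[f^{(2,0)}(y|x)+2\frac{f_X'(x)}{f_X(x)}f^{(1,0)}(y|x)\Big]\\
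-\frac{b^2}{2}\nabla_{21}f^{(0,2)}(y|x)+o_p(h^2+b^2)\Big\}\stackrel{D}{\longrightarrow}N\big(0,\sigma^2(y|x)\triangle_{02}\big).
\end{multline*}
\end{theorem}

\begin{theorem}\label{LL}
Under the same hypotheses, the local linear estimator satisfies
\begin{multline*}
\sqrt{nhb}\,\bigg\{\operatorname{diag}(1,h)\begin{pmatrix}\hat f_{LL}(y|x)-f(y|x)\\ \hat f_{LL}^{(1,0)}(y|x)-f^{(1,0)}(y|x)\end{pmatrix}-\frac{h^2}{2}f^{(2,0)}(y|x)\bS^{-1}\mathbf U\\
-\frac{b^2}{2}\nabla_{21}f^{(0,2)}(y|x)\begin{pmatrix}1\\0\end{pmatrix}+o_p(h^2+b^2)\bigg\}\stackrel{D}{\longrightarrow}N\big(0,\sigma^2(y|x)\bS^{-1}\bV\bS^{-1}\big).
\end{multline*}
\end{theorem}

\section{Proofs of the main results}
In the first lemma, $\varepsilon$ plays the role of the volume of the kernel window, and $\zeta_i$ is an observation rescaled to that window.

\begin{lemma}\label{clt}
Suppose that $\sum_k\alpha(k)^{1/3}<\infty$, $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon\to\infty$. Let $g\ge0$ be a fixed square-integrable function on $\mathbb R^d$ that vanishes outside $I=[-1,1]^d$. For each large $n$, let real variables $\xi_i=\varphi_n(Z_i)$ and random vectors $\zeta_i=\zeta_{ni}$ in $\mathbb R^d$ satisfy
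\begin{itemize}
\item[(i)] $|\xi_i|\le g(\zeta_i)$;
\item[(ii)] $\zeta_i$ has a density at most $\Const\,\varepsilon$ on $I$, and for $j<k$ the pair $(\zeta_j,\zeta_k)$ has a density at most $\Const\,\varepsilon^2$ on $I^2$.
\end{itemize}
If $E\xi_1^2/\varepsilon\to s^2$, then $(n\varepsilon)^{-1/2}\sum_{i=1}^n(\xi_i-E\xi_i)\stackrel{D}{\longrightarrow}N(0,s^2)$.
\end{lemma}

\begin{lemma}\label{km}
If $\alpha(k)=O(k^{-2})$ and $\gamma<\tau_Q$, then $\sup_{u\le\gamma}|H(u)/\hat H(u)-1|=O_p(n^{-2/5})$.
\end{lemma}

\begin{remark}
Sharper rates than that of Lemma \ref{km} are known; see Cai (1998) and Liang and Peng (2010). Inequality \eqref{third} below is the reason why we can do without them.
\end{remark}

\begin{proof}[Proof of Theorems \ref{NW} and \ref{LL}]
Since $\lambda>3$, the mixing conditions of both lemmas hold. Fix $\gamma\in(y,\tau_Q)$, so that $H(\gamma)\ge1-Q(\gamma)>0$, and take $n$ so large that $y+b\le\gamma$. Put
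\[
r_n=(nhb)^{-1/2},\qquad \bS_z=\int zz^\tau K\,du,\qquad \bV_z=\int zz^\tau K^2\,du.
\]
The pair $(\bS_z,\bV_z)$ is $(1,\triangle_{02})$ in the local constant case and $(\bS,\bV)$ in the local linear case. Let $\bt_n$ be $\hat\bt_n$ with $H$ in place of $\hat H$.

\smallskip\noindent\emph{Step 1: the numerator.} For a fixed vector $a$, apply Lemma \ref{clt} with $\varepsilon=hb$ and
\[
\xi_i=a^\tau z(U_i)K(U_i)\Lambda\Big(\frac{T_i-y}{b}\Big)\frac{\delta_i}{H(T_i)},\quad
\zeta_i=\Big(U_i,\frac{Y_i-y}{b}\Big),\quad
g(u,v)=\frac{2|a|K(u)\Lambda(v)}{H(\gamma)}.
\]
Condition (i) holds because $T_i=Y_i$ when $\delta_i=1$, and (ii) follows from (A2)--(A4). As $E(\delta_i|X_i,Y_i)=H(Y_i)$,
\[
\frac{E\xi_1^2}{hb}=\iint(a^\tau z(u))^2K^2(u)\Lambda^2(v)\frac{f(y+bv|x+hu)f_X(x+hu)}{H(y+bv)}\,du\,dv,
\]
which tends to $\sigma^2(y|x)f_X^2(x)\,a^\tau\bV_za$ by dominated convergence. The Cram\'er--Wold device gives
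\begin{equation}\label{num}
r_n^{-1}(\bt_n-E\bt_n)\stackrel{D}{\longrightarrow}N\big(0,\sigma^2(y|x)f_X^2(x)\bV_z\big).
\end{equation}
The same conditioning shows that
\begin{equation}\label{mean}
E\bt_n=\int z(u)m_n(u)K(u)f_X(x+hu)\,du,\qquad m_n(u)=\int\Lambda(v)f(y+bv|x+hu)\,dv.
\end{equation}
In particular $E\bt_n=O(1)$ and $\bt_n=O_p(1)$.

\smallskip\noindent\emph{Step 2: the design matrix.} Apply Lemma \ref{clt} again, with $\varepsilon=h$, $\zeta_i=U_i$, $g=K$ and $\xi_i=U_i^jK(U_i)$ for $j=0,1,2$. Here $nh\to\infty$ and $E\xi_1^2/h\to f_X(x)\int u^{2j}K^2\,du$. Since $b\to0$, we obtain $\bS_n-E\bS_n=O_p((nh)^{-1/2})=o_p(r_n)$. Also
\[
E\bS_n=\int z(u)z(u)^\tau K(u)f_X(x+hu)\,du\longrightarrow f_X(x)\bS_z,
\]
and the limit is invertible. Hence $\bS_n^{-1}=(E\bS_n)^{-1}+o_p(r_n)$.

\smallskip\noindent\emph{Step 3: the censoring weights.} The first coordinate $t_{n0}$ of $\bt_n$ is a sum of nonnegative terms, and $|z|\le2$ on $[-1,1]$. By Lemma \ref{km},
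\[
|\hat\bt_n-\bt_n|\le2t_{n0}\sup_{u\le\gamma}|H(u)/\hat H(u)-1|=O_p(n^{-2/5})=o_p(n^{-1/3}).
\]
For any bandwidths,
\begin{equation}\label{third}
n^{-1/3}=r_n^{2/3}(hb)^{1/3}\le\max(r_n,hb)\le r_n+h^2+b^2.
\end{equation}
Thus $\hat\bt_n-\bt_n=(r_n+h^2+b^2)\,o_p(1)$, and with Step 2,
\begin{equation}\label{expansion}
\bS_n^{-1}\hat\bt_n=(E\bS_n)^{-1}E\bt_n+\big[(E\bS_n)^{-1}(\bt_n-E\bt_n)+o_p(r_n)\big]+o_p(h^2+b^2).
\end{equation}
By \eqref{num}, the bracket divided by $r_n$ converges in law to $N(0,\sigma^2(y|x)\bS_z^{-1}\bV_z\bS_z^{-1})$. This is the limit claimed in each theorem.

\smallskip\noindent\emph{Step 4: the bias.} By \eqref{mean}, the first term on the right of \eqref{expansion} is $L_n[m_n]$, where
\[
L_n[m]=(E\bS_n)^{-1}\int z(u)m(u)K(u)f_X(x+hu)\,du.
\]
The map $L_n$ is linear, and $|L_n[m]|\le\Const\sup_{|u|\le1}|m(u)|$. Taylor's formula and the symmetry of $\Lambda$ give, uniformly for $|u|\le1$,
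\[
m_n(u)=f(y|x)+\frac{b^2}{2}\nabla_{21}f^{(0,2)}(y|x)+hf^{(1,0)}(y|x)\,u+\frac{h^2}{2}f^{(2,0)}(y|x)\,u^2+o(h^2+b^2).
\]
It remains to evaluate $L_n$ at $1$, $u$ and $u^2$. If $z=1$, the symmetry of $K$ and the expansion $f_X(x+hu)=f_X(x)+huf_X'(x)+o(h)$ give
\[
L_n[1]=1,\qquad L_n[u]=h\triangle_{21}\frac{f_X'(x)}{f_X(x)}+o(h),\qquad L_n[u^2]\to\triangle_{21}.
\]
If $z=(1,u)^\tau$, the integrals in $L_n[1]$ and $L_n[u]$ are the two columns of $E\bS_n$, so
\[
L_n[1]=(1,0)^\tau,\qquad L_n[u]=(0,1)^\tau,\qquad L_n[u^2]\to\bS^{-1}\mathbf U.
\]
Inserting these values in \eqref{expansion} and recalling \eqref{est} proves both theorems.
\end{proof}

\section{Proofs of lemmas}
The first proof telescopes twice: over the factors of a product, as in Newman (1980) and Bardet et al.\ (2008), and over the past, as in Rio (1997). The truncation is the usual way of extending \eqref{cov} to unbounded variables, except that the tails are bounded through the joint density.

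\begin{proof}[Proof of Lemma \ref{clt}]
Fix a real $t\ne0$. Put $\theta=t/\sqrt{n\varepsilon}$, $w_j=e^{\ii\theta\xi_j}$, $\Pi_0=1$ and $\Pi_j=w_1\cdots w_j$. By stationarity, and because adding constants does not change a covariance,
\[
E\Pi_k-Ew_1\,E\Pi_{k-1}=\Cov(\Pi_{k-1},w_k)=\sum_{j=1}^{k-1}\Cov(\Pi_j-\Pi_{j-1},\,w_k-1).
\]
Multiply by $(Ew_1)^{n-k}$, which has modulus at most one, and sum over $k$. This gives
\begin{equation}\label{tele}
|E\Pi_n-(Ew_1)^n|\le\theta^2\sum_{1\le j<k\le n}|\Cov(A_j,B_k)|,\qquad A_j=\Pi_{j-1}\frac{w_j-1}{\theta},\quad B_k=\frac{w_k-1}{\theta}.
\end{equation}
Here $A_j$ is $\mathcal F_1^j$-measurable, $B_k$ is a function of $Z_k$, and $|A_j|\le g(\zeta_j)$, $|B_k|\le g(\zeta_k)$.

For $M>0$ let $A'=A_j\ind_{\{|A_j|\le M\}}$ and $B'=B_k\ind_{\{|B_k|\le M\}}$, and write
\[
\Cov(A_j,B_k)=\Cov(A',B')+\Cov(A_j-A',B_k)+\Cov(A',B_k-B').
\]
By \eqref{cov}, the first term has modulus at most $16M^2\alpha(k-j)$. Since $|A_j-A'|\le g^2(\zeta_j)/M$, and $g$ and $g^2$ are integrable, (ii) bounds the modulus of the second by
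\[
M^{-1}\big\{E[g^2(\zeta_j)g(\zeta_k)]+Eg^2(\zeta_j)\,Eg(\zeta_k)\big\}\le\Const\,\varepsilon^2/M.
\]
The third term is bounded in the same way. Taking the infimum over $M$, we get
\[
|\Cov(A_j,B_k)|\le\Const\,\varepsilon^{4/3}\alpha(k-j)^{1/3}.
\]
Hence \eqref{tele} yields
\begin{equation}\label{indep}
|E\Pi_n-(Ew_1)^n|\le\Const\,n\theta^2\varepsilon^{4/3}=\Const\,t^2\varepsilon^{1/3}\longrightarrow0.
\end{equation}

What remains is the calculation for independent data. For real $u$ we have $|e^{\ii u}-1-\ii u+u^2/2|\le u^2\min(1,|u|)$. By (i), (ii) and dominated convergence, as $\theta\to0$,
\[
\Big|n(Ew_1-1)-\ii n\theta E\xi_1+\frac{t^2E\xi_1^2}{2\varepsilon}\Big|\le\Const\,t^2\int_I g^2\min(1,|\theta|g)\longrightarrow0.
\]
Also $n|Ew_1-1|^2\le n\theta^2(E|\xi_1|)^2=O(\varepsilon)$. Therefore $n\log Ew_1=\ii n\theta E\xi_1-t^2s^2/2+o(1)$. Together with \eqref{indep}, this shows that $e^{-\ii n\theta E\xi_1}E\Pi_n\to e^{-t^2s^2/2}$, and L\'evy's continuity theorem completes the proof.
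\end{proof}

\begin{remark}
For bounded kernels no truncation is needed, and both theorems hold for every $\lambda>2$. Indeed $g$ is then bounded, so \eqref{cov} and (ii) give $|\Cov(A_j,B_k)|\le\Const\min\{\alpha(k-j),\varepsilon^2\}$, a bound of the kind used by Bosq et al.\ (1999). The right side of \eqref{tele} is thus at most $\Const\,t^2\sum_k\min\{\alpha(k)/\varepsilon,\varepsilon\}$. This tends to zero by dominated convergence, since the $k$th term is at most $\alpha(k)^{1/2}$. The rest of the argument is unchanged.
\end{remark}

The second proof combines three classical devices: the fourth-moment bound for mixing sums (Billingsley 1995, Section 27), the Glivenko--Cantelli grid, and the comparison of $-\log\hat H$ with an empirical cumulative hazard (Breslow and Crowley 1974).

\begin{proof}[Proof of Lemma \ref{km}]
For a bounded measurable $\psi\ge0$, put $D_n(u)=n^{-1}\sum_{i=1}^n\psi(T_i,\delta_i)\ind_{\{T_i\le u\}}$ and $D(u)=ED_n(u)$. We first show that
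\begin{equation}\label{gc}
\sup_u|D_n(u)-D(u)|=O_p(n^{-2/5}).
\end{equation}
Fix $u\in[-\infty,\infty]$ and let $W_i=\psi(T_i,\delta_i)\ind_{\{T_i\le u\}}-D(u)$. Given $i\le j\le k\le l$, let $m$ be the largest of the three consecutive gaps. Apply \eqref{cov} across that gap and, if it is the middle one, to each of the two resulting pairs. This gives
\[
|E(W_iW_jW_kW_l)|\le\Const\{\alpha(m)+\alpha(j-i)\alpha(l-k)\}.
\]
At most $3n(m+1)^2$ such quadruples have largest gap $m$. So, uniformly in $u$,
\[
E|D_n(u)-D(u)|^4\le\frac{\Const}{n^4}\Big\{n\sum_{m=0}^{n}(m+1)^2\alpha(m)+\Big(n\sum_{m=0}^n\alpha(m)\Big)^2\Big\}\le\frac{\Const}{n^2}.
\]
Let $J=\lceil n^{2/5}\rceil$ and choose $-\infty=u_0<\dots<u_J=\infty$ with $Q(u_j)=j/J$. Both $D_n$ and $D$ are nondecreasing, and $D(u_j)-D(u_{j-1})\le\|\psi\|_\infty/J$. Hence
\[
\sup_u|D_n(u)-D(u)|\le\max_j|D_n(u_j)-D(u_j)|+\|\psi\|_\infty/J=O_p\big((J/n^2)^{1/4}\big)+O(1/J),
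\]
which is \eqref{gc}.

Let $Q_n$ be the empirical distribution function of $T_1,\dots,T_n$. Taking $\psi=1$ shows that $\rho_n=\sup|Q_n-Q|=O_p(n^{-2/5})$. Since $Q_n(T_{(i)}-)\le i/n\le Q_n(T_{(i)})$ and $Q$ is continuous, $|i/n-Q(T_{(i)})|\le\rho_n$ for all $i$, even if there are ties. Put $c=(1-Q(\gamma))/2>0$. We work on the event $\{\rho_n\le c\}$, whose probability tends to one. There, every $i$ with $T_{(i)}\le\gamma$ satisfies $1-i/n\ge c$. In particular $T_{(n)}>\gamma$. For such $i$, the inequality $|\log(1+v)-v|\le v^2/2$, $v\ge0$, gives
\[
\Big|n\log\Big(1+\frac1{n-i}\Big)-\frac1{1-Q(T_{(i)})}\Big|\le\frac{n^{-1}+\rho_n}{2c^2}.
\]
Multiply by $(1-\delta_{(i)})/n$ and sum over the $i$ with $T_{(i)}\le u$. Uniformly in $u\le\gamma$, we obtain
\[
-\log\hat H(u)=D_n(u)+O_p(n^{-2/5}),\qquad\text{where now }\ \psi(T,\delta)=\frac{(1-\delta)\ind_{\{T\le\gamma\}}}{1-Q(T)}.
\]
For this $\psi$ and $u\le\gamma$, the independence of $Y$ and $C$ and the continuity of $G$ give
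\[
D(u)=\int_{-\infty}^u\frac{1-F}{1-Q}\,dG=\int_{-\infty}^u\frac{dG}{1-G}=-\log H(u).
\]
By \eqref{gc}, $\sup_{u\le\gamma}|\log H(u)-\log\hat H(u)|=O_p(n^{-2/5})$. Exponentiating proves the lemma.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Bardet, J.-M., P. Doukhan, G. Lang, and N. Ragache. 2008. Dependent Lindeberg central limit theorem and some applications. {\it ESAIM: Probability and Statistics} 12: 154--172.

Billingsley, P. 1995. {\it Probability and measure}, 3rd ed. New York: Wiley.

Bosq, D., F. Merlev\`ede, and M. Peligrad. 1999. Asymptotic normality for density kernel estimators in discrete and continuous time. {\it Journal of Multivariate Analysis} 68: 78--95.

Breslow, N., and J. Crowley. 1974. A large sample study of the life table and product limit estimates under random censorship. {\it The Annals of Statistics} 2: 437--453.

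Cai, Z. 1998. Asymptotic properties of Kaplan--Meier estimator for censored dependent data. {\it Statistics \& Probability Letters} 37: 381--389.

Coulon-Prieur, C., and P. Doukhan. 2000. A triangular central limit theorem under a new weak dependence condition. {\it Statistics \& Probability Letters} 47: 61--68.

El Machkouri, M. 2011. Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. {\it Statistical Inference for Stochastic Processes} 14: 73--84.

Hall, P., and C.C. Heyde. 1980. {\it Martingale limit theory and its application}. New York: Academic Press.

Ibragimov, I.A. 1962. Some limit theorems for stationary processes. {\it Theory of Probability and its Applications} 7: 349--382.

Kim, C., M. Oh, S.J. Yang, and H. Choi. 2010. A local linear estimation of conditional hazard function in censored data. {\it Journal of the Korean Statistical Society} 39: 347--355.

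Liang, H.Y., and J.I. Baek. 2016. Asymptotic normality of conditional density estimation with left-truncated and dependent data. {\it Statistical Papers} 57: 1--20.

Liang, H.Y., and L. Peng. 2010. Asymptotic normality and Berry--Esseen results for conditional density estimator with censored and dependent data. {\it Journal of Multivariate Analysis} 101: 1043--1054.

Masry, E., and J. Fan. 1997. Local polynomial estimation of regression functions for mixing processes. {\it Scandinavian Journal of Statistics} 24: 165--179.

Neumann, M.H. 2013. A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. {\it ESAIM: Probability and Statistics} 17: 120--134.

Newman, C.M. 1980. Normal fluctuations and the FKG inequalities. {\it Communications in Mathematical Physics} 74: 119--128.

Rio, E. 1997. About the Lindeberg method for strongly mixing sequences. {\it ESAIM: Probability and Statistics} 1: 35--61.

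Robinson, P.M. 1983. Nonparametric estimators for time series. {\it Journal of Time Series Analysis} 4: 185--207.

Spierdijk, L. 2008. Nonparametric conditional hazard rate estimation: A local linear approach. {\it Computational Statistics and Data Analysis} 52: 2419--2434.

Xiong, X., and M. Ou. 2019. Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv:1907.04956.
\par\endgroup
\end{document}
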